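# On Approximating the Cut Polyhedron by Facets with Small Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

The facets of the cut polyhedron $cut(G)$ are usually classified by their right-hand side in minimum integer form. We show that no fixed bound on the right-hand side brings the approximation error below a certain positive constant. More precisely, there are $\varepsilon,\gamma>0$ such that, for all large $n$, the facets of $cut(K_n)$ with at most $\gamma n$ distinct coefficients do not approximate it within a factor $1+\varepsilon$. The linear order of this bound is best possible. We also show that, for every fixed $\kappa$ and all large $n$, the facets with right-hand side at most $n^\kappa$ leave a gap of at least $1+\varepsilon_\kappa$, where $\varepsilon_\kappa>0$ depends only on $\kappa$.

**Keywords:** Cut polyhedron, network synthesis, facets, rank inequalities, approximation, random graphs

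## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes. We write $\delta(S)$ for the set of edges leaving $S\subseteq V$, $E[S]$ for the set of edges inside $S$, and $\chi(F)$ for the incidence vector of $F\subseteq E$. The *cut polyhedron* and its blocker, the *network synthesis polyhedron*, are

$$cut(G)=Conv\{\chi(\delta(S))\mid \emptyset\ne S\subsetneq V\}+\mathbb R^E_+,$$

$$syn(G)=\{x\in\mathbb R^E_+\mid x(\delta(S))\ge1\text{ for all }\emptyset\ne S\subsetneq V\}.$$

An inequality $ax\ge b$ with $b>0$ induces a facet of $cut(G)$ exactly when $a/b$ is an extreme point of $syn(G)$. We identify such a facet with its inequality in *minimum integer form*, in which the entries of $(a,b)$ are relatively prime integers. Its coefficients then lie in $\{0,\dots,b\}$.

No complete list of these facets is known. Conforti, Rinaldi and Wolsey [4] described those with $b\le2$, proved that they include all *rank* facets (those with $0,1$ coefficients), and asked how large $b$ can be. Conforti, Fiorini and Pashkovich [2] characterized the graphs for which $b\le2$ suffices, and Conforti and Kaibel [3] bounded $b$ in terms of the number of terminals needed to generate a facet. Examples of Boyd and Pulleyblank [1] show that $b$ is unbounded. Pritchard [13] constructed extreme points for which $b$ is exponential in $n$ and the number of distinct coefficients is linear in $n$.

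These examples show that complicated facets are needed in an exact description. They leave open whether the error caused by omitting such facets is negligible. Say that a family of valid inequalities *approximates $cut(G)$ within $\alpha$* if $\alpha x\in cut(G)$ for every $x\ge0$ that satisfies the family. By the Tutte–Nash-Williams theorem (see [15]), the facets with $b=1$, which correspond to spanning trees, approximate $cut(G)$ within 2.

**Problem 1** *Given $\varepsilon>0$, is there a $k$ such that the facets with $b\le k$ approximate $cut(G)$ within $1+\varepsilon$ for every $G$?*

There is good reason to expect a positive answer. Hershkowitz, Klein and Zenklusen [9] proved that, for every $c\ge0$ and every positive integer $k$, some integer vector $a\in k\cdot syn(G)$ satisfies $ca\le(k+10)\min\{cx\mid x\in syn(G)\}$. Hence the integral *valid* inequalities with right-hand side $k$ approximate $cut(G)$ within $1+10/k$.

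We show that for facets the answer is negative, even if $k$ grows linearly with $n$. Theorem 1 gives absolute constants $\varepsilon,\gamma>0$ such that, for large $n$, the facets of $cut(K_n)$ with at most $\gamma n$ distinct coefficients do not approximate it within $1+\varepsilon$. A facet has at most $2n-3$ nonzero coefficients [4, 5], so only the constants can be improved. Theorem 2 gives a gap $1+\varepsilon_\kappa$, with $\varepsilon_\kappa>0$ depending on $\kappa$, for the facets with $b\le n^\kappa$. In terms of the blocker, the earlier examples exhibit one complicated extreme point, whereas we exhibit cost functions for which *every* nearly optimal extreme point is complicated. The constants are small, and the cost functions are not required to be metric.

In Section 2 we encode a sparse linear system in an extreme point, and show that extreme points of nearly the same cost satisfy most of the equations exactly. In Section 3 we show that the remaining equations can be replaced in only a few ways, and we develop the counting tools. In Section 4 we choose the system at random and prove the two theorems.

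## 2 A family of extreme points

We work with $P(G)=2\,syn(G)$, whose extreme points are the vectors $2a/b$. Every cut is represented by the side that does not contain a fixed *root* $r$. A set $S$ is *tight* for $y$ if $y(\delta(S))=2$. We write $[N]=\{1,\dots,N\}$.

### 2.1 The graphs

A *unit* with $2m$ ports has *path nodes* $p_1,\dots,p_{4m}$ and one further node, its *collector*. The sets $\{p_{4i-3},\dots,p_{4i}\}$, $i\in[m]$, are its *blocks*, and the nodes $p_{4i-2},p_{4i-1}$ are its *ports*. The following edges *belong* to the unit:

- the edges of the cycle $r,p_1,\dots,p_{4m},r$, of which those of the form $p_{2j-1}p_{2j}$ are *strong* and the others are *weak*;
- a *chord* $p_{4i-3}p_{4i}$ in each block;
- one *wire* at each port, joining it to $r$ or to the collector of some unit.

The first three and the last three ports of a unit are always wired to its own collector. A unit is *at level $t$* if its strong edges have value 1, its weak edges $1-t$, and its chords and wires $t$.

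Fix an even integer $M\ge20$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $M$. An *instance* consists of two permutations $\pi_1,\pi_2$ of $[N]$ and a vector $\sigma\in\{0,\dots,M-1\}^N$. Its graph $G$ consists of $r$ and, for each $v\in[N]$, a *module* made of two units.

- The *main unit* has $M+6$ ports. Of these, $M$ are wired to its own collector and four to $r$. For $i=1,2$, one port is wired to the main collector of module $\pi_i^{-1}(v)$.
- The *auxiliary unit* has $9M+4$ ports. Of these, $8M$ are wired to its own collector, $\sigma_v$ to the main collector of module $v$, and the rest to $r$.

Ports are allocated in a fixed order. An edge is named by its unit and its position there, so the space $\mathbb R^E$ is the same for all instances. The graph is simple and has $(20M+22)N+1$ nodes.

Let $\mathcal B$ consist of the singletons other than $\{r\}$, the pairs $\{p_{2j-1},p_{2j}\}$, and the blocks. A unit with $2m$ ports contributes $7m+1$ edges and $7m+1$ sets, so $|\mathcal B|=|E|$.

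Consider the equations $x(\delta(S))=2$, $S\in\mathcal B$. In a unit, those that involve path nodes hold if and only if the unit is at some level $t$. Indeed, the singletons and pairs force the strong edges to be 1. The blocks then force each chord and the weak edge inside its block to sum to 1. The degree equations propagate the value $t$ of the first chord along the unit.

The equation of an auxiliary collector fixes the level of its unit at $1/(4M)$. We call all the equations of a module, except that of its main collector, *internal*. They involve only edges belonging to the module, and they are the same for all modules.

Let $u_v(x)$ be $4M$ times the value of the first chord in the main unit of module $v$. When the internal equations of modules $v,\pi_1(v),\pi_2(v)$ hold, the equation of the main collector of $v$ reads

$$Mu_v+u_{\pi_1(v)}+u_{\pi_2(v)}=8M-\sigma_v.\tag{1}$$

System (1) is strictly diagonally dominant. Solving equation $v$ for its first term defines a contraction of $[6,8]^N$ into itself, so the unique solution lies in $[6,8]^N$. Let $x^*$ be the corresponding solution of the equations of $\mathcal B$. Under $x^*$ all levels lie in $[1/(4M),1/10]$, and every collector receives at least $3/2$ from the wires of its own unit.

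**Lemma 1** *Let $\emptyset\ne S\subseteq V\setminus\{r\}$.*

*a) If $S$ meets a unit, the edges of $\delta(S)$ belonging to that unit have $x^*$-weight at least $3/2$.*

*b) If $S\notin\mathcal B$, then $x^*(\delta(S))\ge2+1/(4M)$.*

**Proof.** If $S$ contains a path node of the unit, it cuts two cycle edges, each of weight at least $9/10$. Otherwise it cuts all the wires from the unit to its own collector. This proves a).

For b) we may therefore assume that $S$ lies in a single unit, with level $t$ and collector $z$, and that it cuts only two cycle edges. So $S=I$ or $S=I\cup\{z\}$, where $I$ is a nonempty interval of the path. The cycle contributes at least $2-2t$, so it suffices to find three chords or wires of the unit in the cut.

Let $S=I$. The number of chords and wires in the cut is $|I|$ minus twice the number of blocks contained in $I$. This is at least 3 if $|I|\ge3$ and $I$ is not a block. The only other intervals outside $\mathcal B$ are the pairs $\{p_{2j},p_{2j+1}\}$, whose cuts have weight $2+2t$.

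Let $S=I\cup\{z\}$. If $I$ contains one of the first three ports and one of the last three, then the cut contains all the wires of the unit to $r$, and there are at least four. Otherwise it contains three wires of the unit that end at $z$. □

Thus $x^*$ is an extreme point of $P(G)$. We use the cost function

$$c=\sum_{S\in\mathcal B}\chi(\delta(S)).$$

Then $cx^*=2|\mathcal B|=O(N)$, and for $y\in P(G)$ the difference $cy-cx^*$ is the total slack of the sets in $\mathcal B$.

### 2.2 Extreme points of nearly minimum cost

**Lemma 2** *Let $y$ be an extreme point of $P(G)$ and let $\xi=cy-cx^*$. There is a set $D$ of $O(\xi)$ modules, with node set $U$, such that:*

*a) every set that is tight for $y$ belongs to $\mathcal B$ or is contained in $U$;*

*b) every edge $e$ with $y_e=0$ belongs to a module of $D$;*

*c) every member of $\mathcal B$ outside $U$ is tight for $y$.*

**Proof.** The internal equations form disjoint copies of one fixed system. Hence some $y'$ with $\|y-y'\|_1=O(\xi)$ satisfies all of them. The vector $u(y')$ violates (1) by $O(\xi)$ in total. The matrix of (1) multiplies $\ell_1$-norms by at least $M-2$, so $\|y'-x^*\|_1=O(\xi)$. Therefore $\|y-x^*\|_1=O(\xi)$.

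Let $\lambda=8M/(8M+1)$, and call an edge $e$ *low* if $y_e\le\lambda x^*_e$. As $x^*_e\ge1/(4M)$, there are $O(\xi)$ low edges. Let $D_0$ be the set of modules to which they belong. Let $D_1$ consist of $D_0$ and of the modules joined to it by an edge, so that $|D_1|\le5|D_0|$.

Let $S\notin\mathcal B$ be tight. It induces a connected subgraph, since otherwise $y(\delta(S))\ge4$. By Lemma 1b), $\delta(S)$ contains a low edge. By Lemma 1a) and $3\lambda>2$, the set $S$ meets at most one module $v\notin D_0$. If $S$ lies inside $v$, the low edge joins $v$ to $D_0$. If $S$ meets $v$ and another module, an edge of $E[S]$ does so. In all cases $S$ lies within the modules of $D_1$.

Thus the constraints outside $\mathcal B$ that are tight at $y$, including the nonnegativity constraints, involve only $O(\xi)$ variables. All tight constraints together have rank $|E|=|\mathcal B|$, so only $O(\xi)$ members of $\mathcal B$ are not tight. Adding their modules to $D_1$ gives $D$. □

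## 3 Counting the exceptions

### 3.1 The faces of a local polyhedron

For $U\subseteq V\setminus\{r\}$, let $F$ be the set of edges with an endnode in $U$, and let

$$P_U=\{x\in\mathbb R^F_+\mid x(\delta(S))\ge2\text{ for all }\emptyset\ne S\subseteq U\}.$$

We use two standard facts [15, Chapters 40 and 44]. The polymatroid of a sum of nondecreasing submodular functions vanishing at $\emptyset$ is the sum of their polymatroids. Adjacent vertices of the forest polytope differ in at most two coordinates. Encoding a face by a short integer vector, as we do next, is in the spirit of Fredman's counting argument for set maxima (see [8]).

**Lemma 3** *With absolute constants, $P_U$ has $2^{O(|F|)}$ faces. The linear space parallel to a nonempty face is the kernel of an integer matrix whose entries have absolute values summing to at most $5|F|$.*

**Proof.** Let

$$Q=\{(x,w)\in\mathbb R^{E[U]}_+\times\mathbb R^U\mid x(E[S])\le|S|-1+w(S)\text{ for all }\emptyset\ne S\subseteq U\}.$$

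The substitution $w_v=x(\delta(v))/2-1$ turns these inequalities into the cut inequalities of $P_U$. A face of $P_U$ is therefore determined by a face of $Q$ and a set of zero coordinates, and it suffices to count the faces of $Q$.

If $(x,w)\in Q$, then $w\ge0$. Summing over the components of an edge set $J$ gives $x(J)\le \mathrm{rank}(J)+w(V(J))$, where $V(J)$ is the set of endnodes and the rank is that of the graphic matroid. By the first fact above, $Q$ is contained in the sum of the forest polytope, placed at $w=0$, and the cone generated by the vectors $(0,\chi(\{v\}))$ and $(\chi(\{e\}),\chi(\{v\}))$ with $v\in e$. The reverse inclusion is immediate.

Hence $Q$ has at most $2^{|F|}$ vertices, and the tangent cone at each vertex is generated by integer vectors of $\ell_1$-norm at most 2. Let $s\le3|F|$ be the dimension of the ambient space. In a face of a tangent cone, the sum of a maximal linearly independent set of generators lies in the relative interior, and so identifies the face. This sum is an integer vector of norm at most $2s$, and there are at most $2^s\binom{3s}{s}\le16^s$ such vectors. Every nonempty face of $Q$ contains a vertex, so the first statement follows.

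For the second, take $y$ in the relative interior of a face of $P_U$. If two tight sets $S,S'$ intersect, then $S\cap S'$ and $S\cup S'$ are tight, and

$$\chi(\delta(S))+\chi(\delta(S'))=\chi(\delta(S\cap S'))+\chi(\delta(S\cup S'))$$

on the support of $y$. By the usual uncrossing argument [5, 11], the cuts of a maximal laminar family of tight sets span all tight cuts on that support.

From the row of each member of the family subtract the rows of its children. In the expansion $\chi(\delta(S))=\sum_{v\in S}\chi(\delta(v))-2\chi(E[S])$, the term of a node or of an edge now survives only in the smallest member containing it. The new rows have total $\ell_1$-norm at most $4|F|$. It remains to add a unit row for each zero of $y$. □

The *height* $ht(W)$ of a rational subspace $W\subseteq\mathbb R^s$ is the determinant of the lattice $W\cap\mathbb Z^s$. Equivalently, it is the Euclidean length of the primitive integer vector of Plücker coordinates of $W$. One has $ht(W)=ht(W^\perp)$ [14]. So, by Hadamard's inequality, the kernel of an integer matrix with sum of absolute entries $j$ has height at most $2^j$.

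Deleting a coordinate does not increase the height. If the corresponding unit vector lies in $W$, the height is unchanged. Otherwise a Plücker vector of the image is a subvector of that of $W$.

### 3.2 A matching lemma

Call a pair $(\rho_1,\rho_2)$ of permutations of $[N]$ *expanding* if, for all $A\subseteq[N]$,

$$|\{(v,i)\mid v\in A,\ \rho_i(v)\notin A\}|\ge\tfrac1{10}\min\{|A|,N-|A|\}.$$

Friedman [7] proved that, for any fixed $\epsilon>0$, the 4-regular multigraph defined by two independent uniform permutations has second eigenvalue at most $2\sqrt3+\epsilon$ with probability tending to 1. If this eigenvalue is at most $3.6$, at least $\frac15\min\{|A|,N-|A|\}$ edges cross the boundary of $A$, half of them in each direction. So a random pair is expanding with probability tending to 1.

**Lemma 4** *Let $(\rho_1,\rho_2)$ be expanding, let $0<\theta\le1/20$, and let $Z,X\subseteq[N]$ satisfy $|Z|=|X|=d\le\theta^2N/200$. If there is a bijection $\psi:[N]\setminus Z\to[N]\setminus X$ with $\psi(v)\in\{v,\rho_1(v),\rho_2(v)\}$ for all $v$, then there is one that moves at most $3\theta N$ elements.*

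**Proof.** Choose $\psi$ to move as few elements as possible. A cycle of $\psi$ could be replaced by fixed points. So the arcs $(v,\psi(v))$ with $v$ moved form at most $d$ disjoint paths, each starting in $X$.

By duality for the assignment problem, there are integers $\alpha_v$ ($v\notin Z$) and $\beta_w$ ($w\notin X$) with the following property. For every allowed pair $(v,w)$, the difference $\beta_w-\alpha_v$ is at most 0 if $w=v$ and at most 1 otherwise, with equality when $w=\psi(v)$. If $v\notin X$ is moved, then $\beta_{\psi(v)}=\alpha_v+1>\beta_v$. Thus $\beta$ increases strictly along each path after its first node.

Let $A_j=\{w\notin X\mid\beta_w\le j\}$, and consider the pairs $(v,i)$ with $v\in A_j$ and $\rho_i(v)\notin A_j$. At most $4d$ of them have $v\in Z$ or $\rho_i(v)\in X$. Take any other pair.

- If $v$ is moved, then $\beta_{\psi(v)}\ge\beta_{\rho_i(v)}>j$, so $v$ is the last node of its path in $A_j$. There are at most $2d$ such pairs.
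- If $v$ is fixed, then $\beta_{\rho_i(v)}\le\beta_v+1$, so $\rho_i(v)\in A_{j+1}\setminus A_j$.

Hence

$$\tfrac1{10}\min\{|A_j|,N-|A_j|\}\le6d+2|A_{j+1}\setminus A_j|.$$

Let $j_0$ be the first index with $|A_{j_0}|\ge\theta N$, and $j_1$ the first with $|A_{j_1}|>(1-\theta)N$. For $j_0\le j<j_1$ we get $|A_{j+1}\setminus A_j|\ge\theta N/30$, so $j_1-j_0\le30/\theta$. The set $A_{j_1}\setminus A_{j_0-1}$ therefore contains at most $d(30/\theta+1)\le\theta N$ moved elements. Its complement has fewer than $2\theta N$ elements. □

We call an instance *good* if $(\pi_1^{-1},\pi_1^{-1}\pi_2)$ is expanding. For independent uniform $\pi_1,\pi_2$ this pair is again uniform, so the instance is good with probability tending to 1.

### 3.3 Patterns

Suppose that we are given sets $D\subseteq Z\subseteq[N]$ and the restriction $\omega$ of $(\pi_1,\pi_2,\sigma)$ to $Z$. These data determine $P_U$, where $U$ is the node set of the modules in $D$. Given also a face $\Phi$ of $P_U$, consider the system in $\mathbb R^E$ formed by

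$$\begin{array}{l}\text{the equations of the affine hull of }\Phi,\\ \text{the internal equations of the modules outside }D,\\ \text{the equations of the main collectors of the modules in }Z\setminus D.\end{array}\tag{2}$$

Let $L\subseteq\mathbb R^N$ be the image of its solution set under $x\mapsto u(x)$. If $L\neq\emptyset$, let $L_0$ be the linear space parallel to $L$. Both depend only on $D,Z,\omega,\Phi$.

A module outside $Z\cup\pi_1(Z)\cup\pi_2(Z)$ appears in (2) only through its internal equations, and so contributes a factor $\mathbb R$ to $L_0$. By Lemma 3, the rest of (2) can be written with an integer matrix whose absolute entries sum to $O(|Z|)$. Consequently

$$ht(L_0)\le2^{O(|Z|)}.\tag{3}$$

Fix $0<\theta\le1/20$. A *pattern* consists of $D,Z,\omega,\Phi$ as above with $L\ne\emptyset$, a set $X\subseteq[N]$, and a map $\iota:[N]\setminus Z\to\{0,1,2\}$, such that:

- $|X|=|Z|=d\le\theta^2N/200$;
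- no nonzero vector of $L_0$ vanishes outside $X$;
- $\iota(v)\ne1$ for at most $3\theta N$ elements $v$, and $\iota(v)\ne0$ for $v\in X\setminus Z$.

Let $\pi_0$ be the identity. An instance *extends* the pattern if it agrees with $\omega$. It *fits* the pattern if, in addition, $v\mapsto\pi_{\iota(v)}(v)$ is a bijection from $[N]\setminus Z$ to $[N]\setminus X$. A *solution* for the instance and the pattern is a vector $u\in L\cap[0,8M]^N$ such that, for all $v\notin Z$, equation (1) holds and $u_v,u_{\pi_1(v)},u_{\pi_2(v)}\le8$.

**Proposition 1** *Given $M$ and $\theta$, there is $\eta>0$ with the following property. If an instance is good and $y$ is an extreme point of $P(G)$ with $cy\le(1+\eta)cx^*$, then the instance fits a pattern for which $u(y)$ is a solution.*

**Proof.** Take $D$ from Lemma 2 and let $Z=D\cup\pi_1^{-1}(D)\cup\pi_2^{-1}(D)$. Then $d=|Z|=O(\eta N)$, which is at most $\theta^2N/200$ for small $\eta$. Let $\Phi$ be the smallest face of $P_U$ containing the restriction of $y$.

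Every positive entry of an extreme point lies in a tight cut, so $0\le u(y)\le8M$. For $v\notin D$, the main collector is tight and receives $M$ wires of value $u_v(y)/(4M)$, so $u_v(y)\le8$.

For $v\notin Z$, the modules $v,\pi_1(v),\pi_2(v)$ lie outside $D$. Hence, on the solution set of (2), equation (1) for $v$ is the equation of the main collector of $v$. It follows that $u(y)$ is a solution. Moreover, if $x$ solves (2) and $u(x)$ satisfies (1) outside $Z$, then by Lemma 2 every constraint that is tight at $y$ holds with equality at $x$. So $x=y$, and $u(y)$ is the only point of $L$ satisfying (1) outside $Z$.

The $N-d$ rows of (1) outside $Z$ are linearly independent. They can therefore be completed to a nonsingular matrix by $d$ equations valid for $L$. Laplace expansion along these $d$ rows gives a set $X$ of $d$ columns for which both complementary minors are nonzero. The first minor shows that no nonzero vector of $L_0$ vanishes outside $X$. The second gives a bijection $\varphi:[N]\setminus Z\to[N]\setminus X$ with $\varphi(v)\in\{v,\pi_1(v),\pi_2(v)\}$.

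By Lemma 4, applied to $\pi_1^{-1}\varphi$ and $\pi_1^{-1}(X)$, we may assume that $\varphi(v)=\pi_1(v)$ with at most $3\theta N$ exceptions. Choose $\iota$ so that $\varphi(v)=\pi_{\iota(v)}(v)$, taking $\iota(v)=1$ whenever possible. □

Lemma 3, bound (3) and the usual estimates for binomial coefficients give the following.

**Observation 1** *Given $M$ and $\tau>0$, one can choose $\theta$ so that, for all large $N$, every instance extends at most $2^{\tau N}$ patterns, and every pattern satisfies*

$$\max\Big\{ht(L_0),\ \tbinom Nd,\ M^{3\theta N},\ (9M^2)^d\Big\}\le2^{\tau N}.$$

Suppose that each pattern comes with an event whose probability, given that a random instance extends the pattern, is at most $p$. Then the probability that the instance extends some pattern and the corresponding event occurs is at most $2^{\tau N}p$.

### 3.4 Labelings

We count solutions by the method of types [6]. Related first moment counts were used by Huang [10] and Mészáros [12] for kernels of random regular matrices.

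Fix a pattern and $k\le N$, and let $\pi_1,\pi_2$ be independent and uniform subject to $\omega$. A *table* $T$ assigns a label in $[k]$ to each position $(v,0)$ with $v\in[N]$, and to each position $(v,1),(v,2)$ with $v\notin Z$. The table of a labeling $\ell:[N]\to[k]$ is $T(v,i)=\ell(\pi_i(v))$.

We distinguish $N$ positions, called *pivots*, and list them in this order:

1. the positions $(v,0)$ with $\iota(v)=0$;
2. the positions $(w,0)$ with $w\in X$;
3. the positions $(v,\iota(v))$ with $\iota(v)\ne0$.

All other positions are *free*. For a pivot of the first or third kind, the other two positions of its row are free or earlier pivots. For a pivot of the second kind, the same is true of all positions $(w,0)$ with $w\notin X$.

**Lemma 5** *Let $\mathcal T$ be a fixed set of tables in which each filling of the free positions has at most $R$ completions. Suppose that, for every distribution $\mu$ on $[k]$, a filling with independent $\mu$-distributed entries has a completion with probability at most $\nu$. Let $Y$ be the number of labelings with table in $\mathcal T$ if the instance fits the pattern, and 0 otherwise. Then*

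$$\mathbb E\,Y\le R\,\nu\binom Nd^2\binom{N+k}k^3.$$

**Proof.** Fix the multiplicities $m_1,\dots,m_k$ of the labels in column 0. There are at most $\binom{N+k}k$ choices. Let $\mu_a=m_a/N$. For $N$ independent samples from $\mu$, the vector $m$ is a most likely multiplicity vector [6], so

$$\frac{\prod_a m_a!}{N!}\le\binom{N+k}k\prod_a\mu_a^{m_a}.$$

Take $T\in\mathcal T$ whose column 0, denoted by $\ell$, has these multiplicities. Fix $i\in\{1,2\}$, and let $s_a$ be the number of $v\in Z$ with $\ell(\pi_i(v))=a$. The probability that $\ell\circ\pi_i$ agrees with column $i$ is either 0 or

$$\frac{\prod_a(m_a-s_a)!}{(N-d)!}\le\binom Nd\,\frac{\prod_am_a!}{N!}\,\frac{d!}{\prod_as_a!}\le\binom Nd\binom{N+k}k\prod_{v\notin Z}\mu_{T(v,i)}.$$

Here we used $d!/\prod_as_a!\le\prod_a\mu_a^{-s_a}$, and the fact that column $i$ must contain $m_a-s_a$ copies of $a$.

If $T$ is the table of $\ell$ in an instance that fits the pattern, its pivot entries are a rearrangement of column 0. Its free entries are then a rearrangement of columns 1 and 2. So $T$ contributes to $\mathbb E\,Y$ at most $\binom Nd^2\binom{N+k}k^2$ times the product of $\mu$ over its free entries. These products sum to at most $R\nu$. □

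The next lemma bounds $R$ when the labels stand for unknown elements of a field $\mathbb F$. A *rule* for a pivot is an equation that expresses its value as an affine function, over $\mathbb F$, of the values at free positions and earlier pivots.

**Lemma 6** *Fix a rule for all pivots but $g$. Let $\mathcal T$ be the set of tables $T$ for which some injection $\zeta:[k]\to\mathbb F$ makes $\zeta\circ T$ satisfy all the rules. Then each filling of the free positions has at most $k^{g+k}\binom{N+k}k$ completions in $\mathcal T$.*

**Proof.** We encode a completion by scanning the pivots in order. We maintain the affine space $W$ of all $\zeta\in\mathbb F^k$, injective or not, that satisfy the rules already scanned. It always contains an injection.

At a pivot without a rule we record the label. At any other pivot, the rule and the known labels give an affine function $f(\zeta)$. If some label $a$ satisfies $\zeta_a=f(\zeta)$ throughout $W$, then injectivity forces the entry to be $a$, and we record nothing. Otherwise we record the position and its label, and the dimension of $W$ drops. This happens at most $k$ times.

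The record determines the completion, and the number of possible records is at most $k^g\sum_{j\le k}\binom Njk^j\le k^{g+k}\binom{N+k}k$. □

## 4 Lower bounds for $cut(K_n)$

We first pass from the graph of an instance to a complete graph containing it.

**Lemma 7** *Let $G\subseteq K_n$ be the graph of an instance and let $\eta>0$. Suppose that a family of facets with positive right-hand sides approximates $cut(K_n)$ within $1+\eta/2$. Then, for some member $ax\ge b$, the restriction $y$ of $2a/b$ to $E$ is an extreme point of $P(G)$ with $cy\le(1+\eta)cx^*$.*

**Proof.** Join each node outside $G$ to $r$ by an edge of cost 0. The extreme points for the resulting graph are those of $P(G)$, extended by the value 2 on the new edges. Give all remaining edges of $K_n$ a cost so large that every extreme point of $P(K_n)$ using one of them costs more than $(1+\eta)cx^*$. Extend $x^*$ by 2 on the former edges and by 0 on the latter.

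If the conclusion fails, then $c(2a/b)>(1+\eta)cx^*$ for all members. So $\bar x=2c/((1+\eta)cx^*)$ satisfies the family. But $(1+\eta/2)\bar x$ violates the valid inequality $x^*x\ge2$. □

**Theorem 1** *There are constants $\varepsilon,\gamma>0$ such that, for all sufficiently large $n$, the facets of $cut(K_n)$ with at most $\gamma n$ distinct coefficients do not approximate $cut(K_n)$ within $1+\varepsilon$.*

**Proof.** Let $M=20$. Choose $\theta$ from Observation 1 with $\tau=1/12$, and $\eta$ from Proposition 1. Let $N$ be even and large. Put $\sigma_v=0$ for $v\le N/2$ and $\sigma_v=19$ otherwise, and choose $\pi_1,\pi_2$ independently and uniformly.

Fix a pattern and condition on the instance extending it. If $u$ is a solution and $v\notin Z$, then (1) gives $u_v\ge144/20$ when $\sigma_v=0$, and $u_v\le141/20$ when $\sigma_v=19$. Thus

$$u_v>7.1\iff\sigma_v=0\qquad(v\notin Z).\tag{4}$$

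Every pivot has a rule over $\mathbb R$. For the first and third kinds it is given by (1). For the second kind it exists because, on $L$, the coordinates in $X$ are affine functions of the others.

For $A\subseteq[k]$, let $\mathcal T_A$ consist of the tables of Lemma 6 that also satisfy

$$T(v,0)\in A\iff\sigma_v=0\qquad(v\notin Z).$$

At most $2d+3\theta N\le N/4$ elements $v$ belong to $Z$ or have a pivot at $(v,0)$. So this condition requires at least $N/4$ free entries to lie in $A$, and at least $N/4$ to lie outside $A$. As $\mu(A)(1-\mu(A))\le1/4$, Lemma 5 applies with $\nu=2^{-N/2}$.

A solution with exactly $k$ distinct entries gives $k!$ labelings. By (4), each of them has its table in some $\mathcal T_A$. Since $k^k/k!\le3^k$, the probability that the instance fits the pattern and has such a solution is at most

$$\frac{2^k}{k!}\;k^k\binom{N+k}k^4\binom Nd^2\,2^{-N/2}\le6^k\binom{N+k}k^4\,2^{(2\tau-1/2)N}.$$

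Choose $\gamma_0>0$ so that $\sum_{k\le\gamma_0N}6^k\binom{N+k}k^4\le2^{N/8}$ for large $N$. By Observation 1, the probability that the instance fits some pattern having a solution with at most $\gamma_0N$ distinct entries is at most

$$2^{(3\tau+1/8-1/2)N}=2^{-N/8}.$$

So for every large even $N$ there is a good instance for which this does not happen. By Proposition 1, each extreme point $y$ of $P(G)$ with $cy\le(1+\eta)cx^*$ then has more than $\gamma_0N$ distinct entries.

Given a large $n$, take the largest even $N$ with $422N+1\le n$. Lemma 7 proves the theorem with $\varepsilon=\eta/2$ and $\gamma=\gamma_0/423$. □

A facet with right-hand side $b$ has at most $b+1$ distinct coefficients. Theorem 1 therefore covers all facets with $b\le\gamma n-1$, and answers Problem 1 in the negative.

To go beyond linear right-hand sides we must allow all coefficients to be distinct. We now make $\sigma$ random as well, and count solutions modulo their denominator.

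**Theorem 2** *For every $\kappa>0$ there is $\varepsilon_\kappa>0$ such that, for all sufficiently large $n$, the facets of $cut(K_n)$ with right-hand side at most $n^\kappa$ do not approximate $cut(K_n)$ within $1+\varepsilon_\kappa$.*

**Proof.** Put

$$h=\lceil\kappa\rceil+1,\qquad\Gamma=2^{32h(2h+1)},\qquad M=72\,\Gamma.$$

Choose $\theta$ from Observation 1 with $\tau=1$, and $\eta$ from Proposition 1. Let $N>M$ be large, and choose $\pi_1,\pi_2,\sigma$ independently and uniformly.

Fix a pattern and condition on the instance extending it. Let $\Lambda=L_0\cap\mathbb Z^N$. For a positive integer $q$, let $\Lambda_q$ be its image in $(\mathbb Z/q)^N$, and let

$$H_q=\{w\in\Lambda_q\mid Mw_v+w_{\pi_1(v)}+w_{\pi_2(v)}=0\text{ for all }v\notin Z\}.$$

The groups $H_q$, and the event that the instance fits, do not depend on the entries of $\sigma$ outside $Z$.

Since $\Lambda\cap q\mathbb Z^N=q\Lambda$, the kernel of the reduction $H_{qq'}\to H_q$ is isomorphic to $H_{q'}$. Hence

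$$|H_{qq'}|\le|H_q|\,|H_{q'}|.\tag{5}$$

A matrix whose columns form a basis of $\Lambda$ has a nonzero maximal minor in the rows outside $X$. Its absolute value is at most $ht(L_0)\le2^N$. By the Smith normal form, the kernel modulo $q$ of a nonsingular integer matrix has at most as many elements as the absolute value of the determinant. Therefore

$$\text{at most }2^N\text{ elements of }\Lambda_q\text{ have given coordinates outside }X.\tag{6}$$

*Step 1: moduli $q\le N$.* Use the $k=q$ residues as labels. Let $\mathcal T$ consist of the tables with column 0 in $\Lambda_q$ and with $MT(v,0)+T(v,1)+T(v,2)=0$ for $v\notin Z$.

Given the free entries, each pivot of the first kind has at most $M$ possible values. By (6), those of the second kind have at most $2^N$ joint values. Those of the third kind are then determined. So $R\le M^{3\theta N}2^N\le4^N$. Lemma 5 with $\nu=1$ and $\binom{N+k}k\le4^N$ gives

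$$\mathbb E\big[\mathbf 1_{\rm fits}\,|H_q|\big]\le2^{10N}.\tag{7}$$

*Step 2: primes $q$ with $N<q\le N^h$.* Each vector of $H_q$ partitions $[N]$ into classes of equal coordinates. Let $\Pi_q$ be the number of distinct partitions that arise.

As $M$ is invertible in $\mathbb F_q$, the equations defining $H_q$ give rules for the pivots of the first and third kinds. Let $g$ be the dimension of the subspace of $\Lambda_q$ that vanishes outside $X$. On $\Lambda_q$, all but $g$ of the coordinates in $X$ are linear functions of the coordinates outside $X$ and of the earlier ones in $X$. This gives rules for all remaining pivots but $g$. By (6), $k^g\le q^g\le2^N$ for $k\le N$.

A partition with $k$ classes gives $k!$ labelings, so Lemmas 5 and 6 yield

$$\mathbb E\big[\mathbf 1_{\rm fits}\,\Pi_q\big]\le\sum_{k=1}^N2^N\,3^k\binom Nd^2\binom{N+k}k^4\le2^{13N}.\tag{8}$$

Let $j=\dim H_q$, and choose $j$ coordinates onto which $H_q$ projects bijectively. Let these coordinates range over a fixed set of $s=\lceil\sqrt N\rceil$ field elements. This gives $s^j$ vectors of $H_q$, of which at most $s!\le2^N$ induce any one partition. Thus $N^{j/2}\le2^N\Pi_q$, and

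$$|H_q|=q^j\le(2^N\Pi_q)^{2h}.\tag{9}$$

*Step 3: arbitrary $q\le N^h$.* Start from the prime factorization of $q$, and repeatedly merge two factors whose product is at most $N$. At the end, each factor is at most $N$ or is prime, and at most one is below $\sqrt N$. So there are at most $2h+1$ factors.

Apply Markov's inequality to (7) or (8) for each factor, with threshold $2^{15N}$. By (9), when the threshold is not exceeded, the group of that factor has at most $2^{32hN}$ elements. By (5),

$$\Pr\big[\text{the instance fits and }|H_q|>\Gamma^N\big]\le(2h+1)4^{-N}.\tag{10}$$

*Step 4: the choice of $\sigma$.* Fix $q\le N^h$, and fix permutations with $|H_q|\le\Gamma^N$. Let $\mathcal U$ be the set of vectors in $\frac1q\mathbb Z^N$ that are solutions for some choice of $\sigma$ outside $Z$.

If $u,u^0\in\mathcal U$, then $q(u-u^0)\in\Lambda$. Its residue modulo $q$ lies in $H_q$, because the right-hand sides of (1) are integers. For fixed $u^0$, two vectors $u$ giving the same residue differ by an integer vector. The bounds in the definition of a solution therefore give

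$$|\mathcal U|\le\Gamma^N\,9^N(8M+1)^d.$$

Each $u$ determines $\sigma$ outside $Z$ through (1). So the probability that a solution in $\frac1q\mathbb Z^N$ exists is at most

$$|\mathcal U|\,M^{d-N}\le(9\Gamma/M)^N(9M^2)^d\le4^{-N}.\tag{11}$$

*Conclusion.* Add (10) and (11), and sum over all $q\le N^h$ and all patterns. The probability that the instance fits some pattern having a solution with a common denominator at most $N^h$ is at most

$$2^N\,N^h\,(2h+2)\,4^{-N},$$

which tends to 0. So for all large $N$ there is a good instance for which this does not happen. By Proposition 1, no extreme point $y$ of $P(G)$ with $cy\le(1+\eta)cx^*$ then has a common denominator at most $N^h$.

Given a large $n$, take the largest $N$ with $(20M+22)N+1\le n$. Then $n^\kappa\le N^h$. Since $b$ is a common denominator of $2a/b$, Lemma 7 proves the theorem with $\varepsilon_\kappa=\eta/2$. □

The constant $\varepsilon_\kappa$ given by this proof tends to 0 as $\kappa$ grows, while an exact description requires exponential right-hand sides [13]. This leaves the following question.

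> *Is there a fixed $\varepsilon>0$ for which every family of facets that approximates $cut(K_n)$ within $1+\varepsilon$ contains a facet with right-hand side $2^{\Omega(n)}$?*
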